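# On the exact cost of random thresholds in the joint Gaussian approximation of Hill estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** The joint asymptotic normality of marginal Hill estimators can be proved by replacing their random thresholds with population quantiles. We determine how far this principle extends. Consider $d\ge2$ Hill estimators, each based on the top $k$ of $n\ge4k$ independent observations of a vector with Pareto marginals. We show that their distance over rectangles to the family of all Gaussian laws has, in the worst case over copulas, the exact order $\min\{1,(\log^5d/k)^{1/4}\}$. For fixed $d$ this is $k^{-1/4}$, whereas the non-randomly thresholded versions attain $k^{-1/2}$ up to logarithms. As an application, when $k\to\infty$, the multiplier bootstrap test for a vector of tail indices is shown to be valid if $\log^5d/k\to0$. Whenever $\log^5d/k\to\infty$, we construct null distributions under which it rejects with probability tending to one, although the non-randomly thresholded versions remain asymptotically jointly Gaussian. The extremal distributions depend on $n$, $k$ and $d$.

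**Keywords** Berry–Esseen bound · High dimension · Hill estimator · Joint convergence · Multiplier bootstrap · Random threshold · Tail homogeneity

**AMS Subject Classifications** 60F05 · 62G20 · 62G30 · 62G32

## 1 Introduction and motivation

Heavy-tailed data often consist of many dependent series, such as the losses on the assets of a portfolio or the records of a network of weather stations. Comparing or pooling their tail indices requires the joint distribution of the marginal estimators. For a fixed number of series, joint limit theorems are given by Dematteo and Clémençon (2016), Kinsvater et al. (2016), Hoga (2018), Stupfler (2019) and Daouia et al. (2024).

These results concern the estimator of Hill (1975). For a sample $X_1,\dots,X_n$ with tail index $\gamma$, order statistics $X_{i,n}$ and tail quantile function $U$, this estimator and its non-randomly thresholded version are
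$$\widehat\gamma=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad \widetilde\gamma=\frac{\sum_{i=1}^n\log\{X_i/U(n/k)\}\,\mathbb 1\{X_i>U(n/k)\}}{\sum_{i=1}^n\mathbb 1\{X_i>U(n/k)\}}.$$
Under standard second-order and bias conditions, Stupfler (2019) proves that
$$\widehat\gamma=\widetilde\gamma+o_{\mathbb P}(1/\sqrt k).\tag{1}$$
This reduces the joint convergence of $d$ Hill estimators to a central limit theorem for sums. Since (1) concerns one marginal at a time, the reduction needs no assumption on the dependence between marginals.

We ask how much is lost in this reduction. By the work of Bahadur (1966) and Kiefer (1967) on sample quantiles, one expects $\sqrt k(\widehat\gamma-\widetilde\gamma)$ to be of order $k^{-1/4}$. Such a remainder need not be visible in distribution, however. For Pareto data, $k\widehat\gamma/\gamma$ is exactly Gamma distributed, so that a single Hill estimator is within $O(k^{-1/2})$ of a Gaussian law.

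The closest earlier work is Chen and Zhou (2026), who let $d$ grow and use the Bahadur–Kiefer process to pass from $\widetilde\gamma$ to $\widehat\gamma$. They obtain a Gumbel limit for the largest estimation error under sparse dependence and $\log^5d=o(k)$. Under general dependence, their Theorem 2 validates a multiplier bootstrap test when $\log^7d=o(k)$, and their Theorem 6, on tail homogeneity, is stated under $\log^5d=o(k)$. All these conditions are sufficient ones.

For sums of $k$ independent sub-exponential vectors, Chernozhukov et al. (2022) obtained the rate $(\log^5(dk)/k)^{1/4}$ over rectangles. The power $1/4$ is now known not to be optimal for sums. After a first improvement by Gao and Zhang (2026), the rate $k^{-1/2}$ was reached up to logarithms, for suitably light-tailed summands and any covariance matrix, by Lopes and Masini (2026) and Chernozhukov et al. (2026). In view of (1), one might expect Hill estimators to share this improvement.

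We show that they do not. With Pareto marginals and an unrestricted copula, the worst-case rate is exactly $\min\{1,(\log^5d/k)^{1/4}\}$, even if the mean and covariance matrix of the approximating Gaussian law are chosen freely. To our knowledge, this is the first lower bound of its kind for Hill estimators. Random and non-random thresholds are known to behave differently under long memory (Scheffel et al. 2025), but our observations are independent.

Section 2 states the main results and describes the construction. Section 3 applies them to general heavy-tailed marginals and to bootstrap tests, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Framework and main results

Throughout, $d\ge2$, $k\ge1$ and $n\ge4k$. We write $p=k/n$, $L=\log d$ and
$$\varepsilon=\min\{1,(L^5/k)^{1/4}\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the maximum norm.

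The data are $n$ independent copies of $(X^{(1)},\dots,X^{(d)})$. Marginal $j$ has a continuous distribution function $F_j$, tail quantile function $U_j$ and tail index $\gamma_j>0$. With the convention $0/0=0$, put
$$T_j=\sqrt k\,(\widehat\gamma_j/\gamma_j-1),\qquad \widetilde T_j=\sqrt k\,(\widetilde\gamma_j/\gamma_j-1).$$
Let $S^{(j)}=\log[p/\{1-F_j(X^{(j)})\}]$ and $\psi(s)=(s-1)\mathbb 1\{s>0\}$. The natural approximation of $T=(T_j)$ is $G\sim\mathcal N_d(0,\Sigma)$, where
$$\Sigma_{jl}=p^{-1}\,\mathbb E[\psi(S^{(j)})\psi(S^{(l)})].$$
This matrix has unit diagonal. For a fixed law with pairwise tail copulas $R_{j,l}$, its entries tend to $R_{j,l}(1,1)$ as $p\to0$, in agreement with Theorem 4 of Stupfler (2019). We measure errors by
$$\Delta(W,W')=\sup_Q|\mathbb P(W\in Q)-\mathbb P(W'\in Q)|,$$
where $Q$ ranges over rectangles, that is, products of intervals.

To isolate the effect of the threshold from that of bias, we first work in the class $\mathcal P_d$ of laws with standard Pareto marginals and an arbitrary copula. This covers all Pareto marginals, because $T$ and $\widetilde T$ are invariant under marginal scale and power transformations.

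**Theorem 1** *For all $d\ge2$, $k\ge1$ and $n\ge4k$:*

*(i) Every law in $\mathcal P_d$ satisfies $\Delta(T,G)\le C\varepsilon$.*

*(ii) There is a law in $\mathcal P_d$, depending on $n,k,d$, under which $\Delta(T,G')\ge c\varepsilon$ for every Gaussian vector $G'$, whatever its mean and covariance matrix.*

Gaussian approximation therefore holds uniformly over $\mathcal P_d$ if and only if $\log^5d=o(k)$. No correction of the mean or covariance matrix can improve the rate. The next result shows that, already for $d=2$, the random threshold is responsible for it.

**Proposition 1** *Every law in $\mathcal P_d$ satisfies $\Delta(\widetilde T,G)\le Cd^4k^{-1/2}\log^2(2k)$.*

Our examples are made of independent copies of the following vector.

**Definition 1** Let $M\le k/4$ be a positive integer, $K\ge2$, $J=\lceil e^{KM}\rceil$ and $w=2\sqrt{M/k}$. Let $I$, $\chi$ and $V$ be independent and uniform on $\{1,\dots,M\}$, $\{-1,1\}$ and $(0,1/p)$, respectively. For $\sigma\in\{-1,1\}^M$, set
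$$Y_\sigma=\frac{V}{1+\chi\sigma_I/3}.$$
For $1\le b\le J$, let $Y_{\sigma b}=Y_\sigma$, with two exceptions:

- if $Y_\sigma\in(1,1+w]$, then $Y_{\sigma b}$ is uniform on $(1,1+w]$;
- if $Y_\sigma>3/(4p)$, then $Y_{\sigma b}$ is uniform on $(3/(4p),1/p)$.

All these new draws are independent. The vector with coordinates $X^{(\sigma,b)}=1/(pY_{\sigma b})$ is called an *$(M,K)$-block*. Coordinates with the same $\sigma$ are called *replicates*.

Since $\mathbb P(Y_\sigma\le y)=py$ for $0\le y\le3/(4p)$, a block has standard Pareto marginals. Its dimension is at most $e^{2KM}$, and its pairwise tail copulas are
$$R_{\sigma,\sigma'}(x,y)=\mathbb E\min\{x(1+\chi\sigma_I/3),\,y(1+\chi\sigma'_I/3)\}.$$
The quantity $p^{-1}\mathbb P(Y_{\sigma b}\le x,Y_{\sigma'b'}\le y)$ equals $R_{\sigma,\sigma'}(x,y)$ for $x,y\le1$, and is within $2w$ of it for $x,y\le3/(4p)$. The limiting extreme value model of a block thus holds exactly above the non-random thresholds.

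Informally, the construction works as follows. Replicates share their exceedances over $U(n/k)$. Their Hill estimators coincide if there are more than $k$ exceedances, and differ slightly if there are too few. For a single coordinate, the number of exceedances is asymptotically independent of the Hill estimator. Optimising over $\sigma$ destroys this independence: the largest estimates come with too few exceedances, and the smallest with too many.

Replication therefore raises the maximum, by about $M^{3/4}k^{-1/4}$, and leaves the minimum unchanged. A Gaussian law is symmetric about its mean and cannot reproduce this. Taking exponentially many independent blocks magnifies the discrepancy by a factor $\sqrt M$.

The same construction gives the exact range of validity of (1). In asymptotic statements, $n$, $d$ and the law of the data may depend on $k$.

**Theorem 2** *Let $k\to\infty$, with $n\ge4k$ and $L=o(k)$.*

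*(i) For every sequence of laws in $\mathcal P_d$, $\|T-\widetilde T\|=O_{\mathbb P}(L^{3/4}k^{-1/4})$.*

*(ii) If $d\to\infty$, there is a sequence of laws in $\mathcal P_d$ for which $\|T-\widetilde T\|\ge cL^{3/4}k^{-1/4}$ with probability tending to one.*

In this regime, (1) holds simultaneously for all marginals, uniformly over $\mathcal P_d$, exactly when $\log^3d=o(k)$. Part (i) is a standard Bahadur–Kiefer estimate, in the spirit of Chen and Zhou (2026). Note that when $k^{1/5}\ll\log d\ll k^{1/3}$, the representation holds uniformly although joint normality can fail.

## 3 Applications

### 3.1 Joint convergence for general heavy-tailed marginals

Suppose that $U_j(n/(2k))>0$ for all $j$, and measure the departure from Pareto tails by
$$\beta=\max_{j\le d}\ \sup_{t\ge n/(2k)}\ \sup_{1\le x\le e}\left|\frac1{\gamma_j}\log\frac{U_j(tx)}{U_j(t)}-\log x\right|.$$
A marginal that satisfies the usual second-order condition with auxiliary function $A$ contributes $O(\sup_{t\ge n/(2k)}|A(t)|)$ to $\beta$ as $n/k\to\infty$.

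**Corollary 1** *For continuous marginals as above and any copula, $\Delta(T,G)\le C(\varepsilon+\beta\sqrt{kL})$.*

For a common $k$ and negligible bias, this is a quantitative version of Theorem 4 of Stupfler (2019) in arbitrary dimension. By Theorem 1(ii), the term $\varepsilon$ cannot be improved.

### 3.2 Multiplier bootstrap tests

Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian variables, independent of the data. To test whether $\gamma_j=\gamma_j^0$ for all $j$, Chen and Zhou (2026) form
$$\widehat G_j=\frac1{\sqrt k}\sum_{i=1}^n\xi_i\left(\frac1{\gamma_j^0}\log\frac{X_i^{(j)}}{X^{(j)}_{n-k,n}}-1\right)\mathbb 1\{X_i^{(j)}>X^{(j)}_{n-k,n}\}.$$
Their *bootstrap test* rejects when $\max_j\sqrt k\,|\widehat\gamma_j/\gamma_j^0-1|$ is at least the conditional $(1-\alpha)$-quantile of $\|\widehat G\|$. Their *homogeneity test*, for $\gamma_1=\dots=\gamma_d$, replaces every $\gamma_j^0$ by $\overline\gamma=d^{-1}\sum_j\widehat\gamma_j$.

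**Theorem 3** *Fix $\alpha\in(0,1)$, and let $k\to\infty$ with $n\ge4k$.*

*(i) Suppose that $L^5/k\to0$ and $\beta\sqrt{kL}\to0$. Under the null hypothesis, and for any sequence of copulas, the rejection probability of the bootstrap test tends to $\alpha$.*

*(ii) Suppose that $L^5/k\to\infty$. There is a sequence of laws in $\mathcal P_d$ for which*
$$\Delta(\widetilde T,G)\to0\qquad\text{and}\qquad\Delta(T,G)\to1,$$
*and for which both the bootstrap test of the true values $\gamma_j^0=1$ and the homogeneity test reject with probability tending to one.*

For a common $k$, part (i) relaxes the condition $\log^7d=o(k)$ in Theorem 2 of Chen and Zhou (2026). It also removes their conditions $\log^5n=o(k)$ and $\log k=O(\log d)$. Part (ii) shows that the exponent 5 cannot be lowered for either test.

## 4 Conclusion and discussion

Random thresholds cost nothing at first order in fixed dimension, but they determine the worst-case accuracy of the joint Gaussian approximation and the dimension at which it breaks down. Better central limit theorems for sums cannot remove this obstruction.

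Our lower bounds are worst-case statements, and we have not optimised the constants. The examples have a singular matrix $\Sigma$, and their dependence changes in a narrow band below the thresholds. We do not know the exact rate when correlations are bounded away from one, or when the copula is exactly homogeneous on both sides of the thresholds. It would also be interesting to know whether a bootstrap that recomputes the thresholds in each resample remains valid in larger dimensions.

## Supplementary Material

### A Auxiliary results

It suffices to consider closed rectangles in upper bounds. For such a rectangle $Q$, let $Q^t$ be obtained by moving every face outwards by $t$, and put $\partial_tQ=Q^t\setminus Q^{-t}$ for $t\ge0$.

Besides classical inequalities, we use the following facts. For (F1)–(F3), see Proposition 3.1, Theorem 3.1 and Proposition 3.2 in the arXiv version of Chernozhukov et al. (2023). The first is due to Nazarov, and the other two to Chernozhukov et al. (2022).

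**(F1)** If $G'$ is Gaussian in $\mathbb R^d$ with all variances at least $1/8$, then $\mathbb P(G'\in\partial_tQ)\le Ct\sqrt L$.

**(F2)** Let $\eta_1,\dots,\eta_k$ be independent centred vectors with $\mathbb Ee^{|\eta_{gj}|/2}\le C$ and $\sum_g\operatorname{Var}\eta_{gj}\ge k/8$ for all $j$. Then $k^{-1/2}\sum_g\eta_g$ is within $C(\log^5(dk)/k)^{1/4}$, in the distance $\Delta$, of the centred Gaussian vector with the same covariance matrix.

**(F3)** If $G'$ is centred Gaussian with covariance matrix $\Sigma'$, then $\Delta(G',G)\le CL\max_{j,l}|\Sigma'_{jl}-\Sigma_{jl}|^{1/2}$.

**(F4)** (Zaitsev 1987, Theorem 1.1.) Let $W$ be a sum of independent centred vectors of Euclidean norm at most $\theta$, and let $G'$ be centred Gaussian with the same covariance matrix. For $t>0$,
$$\mathbb P(W\in Q)\le\mathbb P(G'\in Q^t)+Cd^{5/2}\exp\{-ct/(d^{5/2}\theta)\},$$
and the same holds with $W$ and $G'$ interchanged.

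**(F5)** (Talagrand 1996.) Let $\zeta_i$ be independent, identically distributed centred vectors of norm at most $\theta$ in a finite-dimensional normed space. Suppose that $\sum_i\mathbb Ef(\zeta_i)^2\le v$ for every $f$ in the dual unit ball. The norm $F$ of $\sum_i\zeta_i$ satisfies
$$\mathbb P(|F-\mathbb EF|>t)\le C\exp\{-ct^2/(v+\theta\,\mathbb EF+\theta t)\}.$$

Unless stated otherwise, the law of the data is in $\mathcal P_d$. Let $\tau_j$ be the $(k+1)$th largest of the $S_i^{(j)}$, and define
$$N_j(s)=\sum_{i=1}^n\mathbb 1\{S_i^{(j)}>s\},\qquad Z_j=\frac{N_j(0)-k}{\sqrt k},\qquad H_j=\frac1{\sqrt k}\sum_{i=1}^n\psi(S_i^{(j)}),\qquad r_j=T_j-H_j.$$
We drop the index $j$ when considering one marginal. The variable $S$ has density $pe^{-s}$ on $[-1,\infty)$, so $\psi=\psi(S)$ satisfies
$$\mathbb E\psi=0,\quad\mathbb E\psi^2=p,\quad\mathbb E\psi^4=9p,\quad\mathbb E\max(\psi,0)=p/e,\quad\mathbb Ee^{|\psi|/2}\le1+p.\tag{2}$$
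Moreover $\widetilde T=H/(1+Z/\sqrt k)$ when $N(0)>0$.

Put $\overline N(s)=N(s)-ke^{-s}$. From $k\widehat\gamma=\int_\tau^\infty N$, $\sqrt kH=\int_0^\infty N-N(0)$ and $N(\tau)=k$, we obtain
$$\sqrt k\,r=N(0)-k-\int_0^\tau N(s)\,ds=\overline N(0)-\overline N(\tau)-\int_0^\tau\overline N(s)\,ds.\tag{3}$$

**Lemma 1** *There are absolute constants $c_1,C_1>0$ such that, for $1\le x\le c_1k$, with probability at least $1-C_1e^{-x}$,*
$$|H|+|Z|+\sqrt k\,|\tau|\le C_1\sqrt x\qquad\text{and}\qquad|r|\le C_1x^{3/4}k^{-1/4}.$$

*Proof.* Since $\tau>s$ if and only if $N(s)>k$, the first bound follows from Bernstein's inequality. Take $h=C\sqrt{x/k}\le1$ such that $|\tau|<h$ with the required probability.

The number of $S_i$ in $(-h,h]$ has mean of order $kh\ge x$. Apply Bernstein's inequality to this number, and then the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on it. With probability at least $1-Ce^{-x}$,
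$$\sup_{|s|\le h}|\overline N(s)-\overline N(0)|\le C\sqrt{khx}\le Ck^{1/4}x^{3/4}.$$
The last integral in (3) is then at most $Ch\sqrt{kx}\le Ck^{1/4}x^{3/4}$ in absolute value. ∎

**Lemma 2** *Let $\zeta_i$ be finitely many independent vectors in $\mathbb R^d$, and let $\pi_i\in[0,4]$ satisfy $\sum_i\pi_i\le4k$. Suppose that $\mathbb Ee^{|\zeta_{ij}|/2}\le1+\pi_i$ and $\sum_i\operatorname{Var}\zeta_{ij}\ge k/8$ for all $j$. If $G'$ is Gaussian with the mean and covariance matrix of $W=k^{-1/2}\sum_i\zeta_i$, then*
$$\Delta(W,G')\le C\min\{\varepsilon,\ d^4k^{-1/2}\log^2(2k)\}.$$

*Proof.* Distribute the indices among $k$ groups, always adding the next index to a group with the smallest current sum of the $\pi_i$. No such sum exceeds 8, so the sums $\eta_g$ of the $\zeta_i$ over the groups satisfy $\mathbb Ee^{|\eta_{gj}|/2}\le e^8$. When $d\ge k^{1/20}$, centring and (F2) give the bound $C\varepsilon$. When $d<k^{1/20}$, that bound follows from the second one.

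To prove the second bound, we may assume that $k$ is large and $d\le k^{1/8}$. Replace $\eta_g$ by $\eta_g\mathbb 1\{\|\eta_g\|\le100\log k\}$. This changes $W$ with probability at most $C/k$, and changes its means and covariances by at most $Ck^{-20}$. Using the square roots of the covariance matrices, the two corresponding Gaussian vectors can be coupled to lie within $1/k$ of each other with probability at least $1-C/k$.

Now apply (F4) to the centred truncated summands, with $\theta=C\sqrt{d/k}\log k$ and $t=Cd^3k^{-1/2}\log^2k$, and conclude by (F1). ∎

In a block, $H$ and $Z$ do not depend on the replicate, so we denote them by $H_\sigma$ and $Z_\sigma$.

**Lemma 3** *Consider a block for which $M$ and $k/M$ exceed a sufficiently large absolute constant. With probability at least $1-e^{-cM}$, every $\sigma$ satisfies $|H_\sigma|,|Z_\sigma|\le\sqrt M/2$ and, for both signs $s=\pm1$,*
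$$sH_\sigma\ge\max_{\sigma'}sH_{\sigma'}-\frac{\sqrt M}{100}\quad\Longrightarrow\quad sZ_\sigma\le-\frac{\sqrt M}{100}.$$

*Proof.* Let $\lambda=\log2$ and
$$g(y)=\tfrac12\left\{\psi\left(\log\tfrac4{3y}\right)-\psi\left(\log\tfrac2{3y}\right)\right\},\qquad z(y)=\tfrac12\mathbb 1\{2/3\le y<4/3\}.$$
Thus $2g$ equals $\lambda$ on $(0,2/3)$, equals $\log(4/(3y))-1$ on $[2/3,4/3)$, and vanishes elsewhere. Direct integration gives
$$\int g^2=\int z^2=\frac16,\qquad\int gz=-\frac\lambda6.$$
Each observation depends on $\sigma$ through one coordinate only. Hence
$$H_\sigma=H^{[0]}+\sum_{l=1}^M\sigma_lH^{[l]},\qquad Z_\sigma=Z^{[0]}+\sum_{l=1}^M\sigma_lZ^{[l]},\tag{4}$$
where, for $l\ge1$,
$$(H^{[l]},Z^{[l]})=\frac1{\sqrt k}\sum_{i=1}^n\mathbb 1\{I_i=l\}\,\chi_i\,(g(V_i),z(V_i)).$$
These two centred variables have variance $1/(6M)$, while $H^{[l]}+\lambda Z^{[l]}$ has variance $(1-\lambda^2)/(6M)$. By the Cauchy–Schwarz inequality,
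$$\mathbb E\sum_{l\ge1}|H^{[l]}|,\ \ \mathbb E\sum_{l\ge1}|Z^{[l]}|\le0.409\sqrt M,\qquad\mathbb E\sum_{l\ge1}|H^{[l]}+\lambda Z^{[l]}|\le0.295\sqrt M.$$
The summands of $\sqrt{6M}H^{[l]}$ are bounded by $C\sqrt{M/k}$. Since $(3\pi)^{-1/2}>0.325$, the central limit theorem and uniform integrability give $\mathbb E\sum_{l\ge1}|H^{[l]}|\ge0.325\sqrt M$ when $k/M$ is large.

Apply (F5) to the $\ell^1$ norm, with $v=1$ and $\theta=C/\sqrt k$. Each of the three sums is within $0.002\sqrt M$ of its mean with probability at least $1-Ce^{-cM}$. Also $H^{[0]}=(H_\sigma+H_{-\sigma})/2$, and likewise for $Z^{[0]}$. Lemma 1 therefore gives $|H^{[0]}|+|Z^{[0]}|\le0.002\sqrt M$ with probability at least $1-Ce^{-cM}$.

On these events, (4) yields $|H_\sigma|,|Z_\sigma|\le\sqrt M/2$ and
$$\max_\sigma sH_\sigma\ge0.32\sqrt M,\qquad\max_\sigma s(H_\sigma+\lambda Z_\sigma)\le0.30\sqrt M.$$
The premise of the implication then forces $\lambda sZ_\sigma\le-0.01\sqrt M$, which suffices because $\lambda<1$. ∎

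We next describe the effect of replication. Condition on all the $(I_i,\chi_i,V_i)$ and fix $\sigma$. Let $\nu$ be the number of observations with $Y_\sigma\in(1,1+w]$, and put $q=1-\sqrt kZ_\sigma$. Suppose that $kM$ is large and that
$$-\sqrt M/2\le Z_\sigma\le-\sqrt M/100,\qquad\sqrt{kM}\le\nu\le3\sqrt{kM}.\tag{5}$$
Then $q/\nu\in[1/300,3/4]$, and $\tau_{\sigma b}=-\log(1+wB_{\sigma b})$. Here the $B_{\sigma b}$, $b\le J$, are independent, each distributed as the $q$th smallest of $\nu$ independent uniform variables on $(0,1)$.

We have $-\sqrt{kM}\le N(s)-k\le0$ for $\tau\le s\le0$, so (3) gives
$$-\frac{2M}{\sqrt k}\le T_{\sigma b}-H_\sigma-Z_\sigma-\sqrt k\log(1+wB_{\sigma b})\le0.\tag{6}$$
The function $y\mapsto\sqrt k\log(1+wy)$ has derivative at least $\sqrt M$ on $[0,1]$. Finally, for $0\le t\le1/8$,
$$ce^{-C\nu t^2}\le\mathbb P(B_{\sigma b}>q/\nu+t)=\mathbb P\{\mathrm{Bin}(\nu,q/\nu+t)<q\}\le e^{-2\nu t^2}.\tag{7}$$
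The upper bound is Hoeffding's inequality. For the lower bound, Stirling's formula shows that each of the $\lfloor\sqrt\nu\rfloor$ integers just below $q$ has binomial probability at least $c\nu^{-1/2}\exp\{-C\nu(t+\nu^{-1/2})^2\}$.

Given numbers $\mu_{\sigma b}\in[-2,2]$, let $b(\sigma)$ be the first index that maximises $b\mapsto\mu_{\sigma b}$. Define
$$D_0^\pm=\max_\sigma\pm(T_{\sigma b(\sigma)}-\mu_{\sigma b(\sigma)}),\qquad D_1^\pm=\max_{\sigma,b}\pm(T_{\sigma b}-\mu_{\sigma b}).$$

**Lemma 4** *There are positive absolute constants $K_0,M_0,c_0,c_2,c_3$ with the following property. Let $K\ge K_0$, $M\ge M_0$ and $K^3M\le c_0k$, and put*
$$\delta=c_2K^{1/2}M^{3/4}k^{-1/4}.$$
*For every choice of the $\mu_{\sigma b}\in[-2,2]$, with probability at least $1-e^{-c_3M}$,*
$$D_1^+\ge D_0^++\delta,\qquad D_1^-=D_0^-,\qquad|D_0^+|+\delta\le\sqrt M.\tag{8}$$
*Moreover, $\mathbb E\min(D_1^--D_0^-,2\sqrt M)\le CK^{1/4}\delta e^{-c_3M/2}$.*

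*Proof.* We take $K_0$ large, then $c_0$ small and $M_0$ large. Lemma 1 with $x=3KM$ and a union bound give, with probability at least $1-Ce^{-M}$,
$$\|r\|\le C(K^3M/k)^{1/4}\sqrt M\le\sqrt M/400.$$
On this event, $|T_{\sigma b}-\mu_{\sigma b}-H_\sigma|\le\sqrt M/200$ for all $\sigma,b$. We also work on the event of Lemma 3. The third assertion in (8) follows, since $\delta=c_2(K^2M/k)^{1/4}\sqrt M\le\sqrt M/4$.

If $(\sigma,b)$ attains $D_1^-$, then $H_\sigma$ is within $\sqrt M/100$ of its minimum, so $Z_\sigma>0$. The top $k+1$ observations of this coordinate are therefore shared by all its replicates. As $\mu_{\sigma b}\le\mu_{\sigma b(\sigma)}$, we obtain $D_1^-=D_0^-$.

Similarly, any $\sigma$ that attains $D_0^+$ satisfies the first condition in (5). The count $\nu$ is binomial with mean $2\sqrt{kM}$. The second condition thus holds for all $\sigma$ outside an event of probability at most $2^{M+1}e^{-c\sqrt{kM}}\le Ce^{-M}$.

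Condition on the $(I_i,\chi_i,V_i)$. For each $\sigma$ satisfying (5), use (7) at
$$t_1=\sqrt{M/\nu},\qquad t_2=c\sqrt{KM/\nu},$$
where $c$ is so small that the exponent $C\nu t_2^2$ is at most $KM/2$. Our choice of constants ensures $2t_1\le t_2\le1/8$. Outside an event of probability at most $2^M\{e^{-2M}+\exp(-ce^{KM/2})\}$, all these $\sigma$ satisfy
$$B_{\sigma b(\sigma)}\le q/\nu+t_1,\qquad\max_bB_{\sigma b}>q/\nu+t_2.$$
By (6), for a suitable $c_2$,
$$\max_bT_{\sigma b}-T_{\sigma b(\sigma)}\ge\tfrac12\sqrt M\,t_2-2M/\sqrt k\ge\delta.$$
Using $\mu_{\sigma b}\le\mu_{\sigma b(\sigma)}$ again proves the first assertion in (8).

For the last claim, note that $0\le D_1^--D_0^-\le2\|r\|$ always holds. By Lemma 1, $\mathbb P(\|r\|>C_1x^{3/4}k^{-1/4})\le Ce^{-x/3}$ for $3KM\le x\le c_1k$. Integration gives
$$\mathbb E\min(\|r\|^2,M)\le C(KM)^{3/2}k^{-1/2}+CMe^{-c_1k/3}\le CK^{1/2}\delta^2.$$
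Now use (8) and the Cauchy–Schwarz inequality. ∎

**Lemma 5** *Let $G_j^*=k^{-1/2}\sum_i\xi_i\psi(S_i^{(j)})$. If $L^5=o(k)$, the distance $\Delta$ between the conditional law of $G^*$ given the data and the law of $G$ tends to zero in probability. Furthermore, in any dimension, on the event $|\tau_j|\le1$ the conditional variance $v_j$ of $\widehat G_j-G_j^*$, computed with $\gamma_j^0=1$, satisfies*
$$v_j\le\tau_j^2+|Z_j|/\sqrt k.\tag{9}$$

*Proof.* With probability tending to one, all the $|\psi(S_i^{(j)})|$ are at most $\Lambda=10\log(dk)$. Truncating at this level changes each $\Sigma_{jl}$ by $O((dk)^{-5})$. The products of two truncated variables are bounded by $\Lambda^2$ and, by (2), have second moment at most $9p$. Bernstein's inequality shows that the entries of the conditional covariance matrix of $G^*$ differ from those of $\Sigma$, uniformly, by
$$O_{\mathbb P}\big(\sqrt{L/k}+L\Lambda^2/k\big)=o_{\mathbb P}(L^{-2}).$$
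The first claim follows from (F3).

Next, $\widehat G_j=k^{-1/2}\sum_i\xi_i\psi(S_i^{(j)}-\tau_j)$. At most $k$ of the $S_i^{(j)}$ exceed both $0$ and $\tau_j$, and for these the two values of $\psi$ differ by $|\tau_j|$. Exactly $\sqrt k|Z_j|$ exceed just one of the two levels, and for these the difference is at most 1. This gives (9). ∎

### B Proofs of the main results

**Proof of Theorem 1(i).** We may assume that $k$ is large and $L^5\le k$. By (2) and Lemma 2, $\Delta(H,G)\le C\varepsilon$. To pass from $H$ to $T$ without losing powers of $\log k$, we use a conditional anti-concentration bound.

*Step 1: conditioning on one remainder.* Fix $l\le d$ and $h=1/100$. Let $\mathcal F_l$ be generated by the variables $\max\{-h,\min(S_i^{(l)},h)\}$, $i\le n$. The event
$$\mathcal E_l=\{k/2\le N_l(h)\le k<N_l(-h)\le2k\}$$
belongs to $\mathcal F_l$, up to null sets, and has probability at least $1-Ce^{-ck}$. On $\mathcal E_l$ we have $|\tau_l|\le h$, so (3) shows that $r_l$ is determined by $\mathcal F_l$.

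Let $\Omega_+=\{S^{(l)}>h\}$ and $\Omega_-=\{S^{(l)}\le-h\}$. Given $\mathcal F_l$, the observations are independent. Those that fall in $\Omega_\pm$ have the original law conditioned on $\Omega_\pm$, and on $\mathcal E_l$ there are at least $n\mathbb P(\Omega_\pm)/2$ of them.

Write $\psi_j=\psi(S^{(j)})$. By (2), $|\mathbb E\psi_j\mathbb 1_{\Omega_\pm}|\le p/e$. The complement of $\Omega_+\cup\Omega_-$ has probability $2p\sinh h$. The conditional variances of $\psi_j$, summed over the observations in $\Omega_+\cup\Omega_-$, are therefore at least
$$\frac n2\left\{\mathbb E\psi_j^2\mathbb 1_{\Omega_+\cup\Omega_-}-\sum_\pm\frac{(\mathbb E\psi_j\mathbb 1_{\Omega_\pm})^2}{\mathbb P(\Omega_\pm)}\right\}\ge\frac k2\left(1-\sqrt{18\sinh h}-e^{h-2}-e^{-2}\right)\ge\frac k8.$$
Lemma 2 applies conditionally to these observations, with $\pi_i=2$ on $\Omega_+$ and $\pi_i=2p$ on $\Omega_-$. The remaining observations add a conditionally independent vector to $H$. With (F1), this gives
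$$\mathbb P(H\in\partial_tQ\mid\mathcal F_l)\le C(\varepsilon+t\sqrt L)\qquad\text{on }\mathcal E_l.\tag{10}$$

*Step 2: summing over the size of the remainder.* Put $x_i=2^{i+1}L$ and $t_i=C_1x_i^{3/4}k^{-1/4}$, so that $t_i\sqrt L\le C2^i\varepsilon$. Let $i_*$ be the largest index with $x_i\le c_1k$. If exactly one of $T$ and $H$ lies in $Q$, then $H\in\partial_{\|r\|}Q$. The probability of this is at most
$$\mathbb P(H\in\partial_{t_0}Q)+\sum_{0\le i<i_*}\sum_{l=1}^d\mathbb P(H\in\partial_{t_{i+1}}Q,\ |r_l|>t_i,\ \mathcal E_l)+Cde^{-ck}.$$
By Lemma 2, (F1), (10) and Lemma 1, this is bounded by
$$C\varepsilon+C\varepsilon\sum_{i\ge0}2^i\,d\,e^{-x_i}+Cde^{-ck}\le C\varepsilon.\qquad∎$$

**Proof of Theorem 1(ii).** Deleting coordinates cannot increase $\Delta$, so it suffices to give an example of dimension at most $d$. By Rényi's representation, each $T_j$ is a standardised Gamma variable with shape $k$. In particular, it has a continuous law, mean 0 and variance 1.

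Put $K=K_0$, $M=\lfloor\min\{L/(3K),k^{1/5}\}\rfloor$ and $\kappa=\min(c_3/4,1)$. Let $M_1$ be a sufficiently large absolute constant.

*Case 1: $M\ge M_1$.* Take $m=\lfloor e^{\kappa M}\rfloor$ independent $(M,K)$-blocks. The total dimension is at most $e^{3KM}\le d$. Lemma 4 applies, and $\delta\sqrt M\ge c\varepsilon$.

Let $G'$ be Gaussian with mean $\mu$, and put $\Delta_0=\Delta(T,G')$. We may assume $\Delta_0<1/4$. Both $\mathbb P(T_j\ge\mu_j)$ and $\mathbb P(T_j\le\mu_j)$ then exceed $1/4$, so Chebyshev's inequality gives $|\mu_j|\le2$.

For block $a$, define $D_0^\pm$ and $D_1^\pm$ with the corresponding coordinates of $\mu$, and set
$$s_a(x)=\mathbb P(D_0^+>x),\qquad u_a^\pm(x)=\mathbb P(D_0^\pm\le x<D_1^\pm),\qquad\omega_a(x)=\frac1{s_a(x)+1/m}.$$
The function $\omega_a$ is nondecreasing and at most $m$. Since $s_a(D_0^+)$ is uniform on $(0,1)$, we have $\mathbb E\omega_a(D_0^+)=\log(m+1)\ge\kappa M$. Fubini's theorem and Lemma 4 give
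$$\int_{-\sqrt M}^{\sqrt M}\omega_au_a^+\ge\delta(\kappa M-me^{-c_3M}),\qquad\int_{-\sqrt M}^{\sqrt M}\omega_au_a^-\le Cm\delta e^{-c_3M/2}\le C\delta.$$
The integral of $\omega_a(u_a^+-4u_a^-)$ is thus at least $\kappa\delta M/2$. Put $\vartheta=\min(1,\kappa\delta\sqrt M/4)$, so that $\vartheta\ge c\varepsilon$. There is a point $x_a$ at which $u_a^+-4u_a^-\ge\vartheta(s_a+1/m)$.

From now on, evaluate these functions at $x_a$, and write $s_a'=s_a+u_a^+=\mathbb P(D_1^+>x_a)$. Then
$$u_a^+-2u_a^-=\tfrac12u_a^++\tfrac12(u_a^+-4u_a^-)\ge\tfrac\vartheta2(s_a'+1/m).\tag{11}$$

We now select a set $\mathcal A$ of blocks. If some $s_a'\ge1/4$, take that block alone. Otherwise take the shortest initial segment of blocks with $\sum(s_a'+1/m)\ge1/4$, for which necessarily $\sum s_a'\le1/2$. In both cases,
$$\sum_{a\in\mathcal A}(s_a'+1/m)\ge\frac14,\qquad\prod_{a'\in\mathcal A\setminus\{a\}}(1-s'_{a'})\ge\frac12\quad\text{for all }a\in\mathcal A.$$
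For $i=0,1$, let $E_i^\pm$ be the event that $D_i^\pm\le x_a$ in every block $a\in\mathcal A$. Independence of the blocks and a union bound give, respectively,
$$\mathbb P(E_0^+)-\mathbb P(E_1^+)\ge\frac12\sum_{a\in\mathcal A}u_a^+,\qquad\mathbb P(E_0^-)-\mathbb P(E_1^-)\le\sum_{a\in\mathcal A}u_a^-.$$
The events $E_i^+$ and $E_i^-$ say that $T$ belongs to two rectangles that are reflections of each other through $\mu$. These rectangles have equal probability under $G'$, so $|\mathbb P(E_i^+)-\mathbb P(E_i^-)|\le2\Delta_0$. By (11),
$$4\Delta_0\ge\frac12\sum_{a\in\mathcal A}(u_a^+-2u_a^-)\ge\frac\vartheta{16}\ge c\varepsilon.$$

*Case 2: $M<M_1$.* Either $d$ or $k$ is bounded, so $\varepsilon\le Ck^{-1/4}$. A Gamma law is at positive Kolmogorov distance from the family of Gaussian laws, which settles bounded $k$. For large $k$, take two replicates in a block with $M=1$, and call their statistics $T_1$ and $T_2$.

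By the central limit theorem, $\mathbb P(T_1=T_2)\ge\mathbb P(Z>0)\ge5/12$, and (5) holds with probability at least $c$. Apply (7) with $t=\nu^{-1/2}$ to the first replicate and with $t=2\nu^{-1/2}$ to the second. By (6),
$$\mathbb P(T_2-T_1\ge k^{-1/4}/2)\ge c_4$$
for an absolute constant $c_4>0$. Choose an absolute constant $\ell$ with $\mathbb P(\|T\|>\ell-1)\le\min(c_4/2,1/12)$, and put
$$\phi(t)=\int_{-\ell}^{\ell}\mathbb P(T_1\le x<T_2-t)\,dx.$$
This is the expected length of $[T_1,T_2-t)\cap[-\ell,\ell]$. It is nonincreasing and 1-Lipschitz, and $ck^{-1/4}\le\phi(0)\le2$.

Let $0<t\le1$, and consider the second difference of this length at the points $-t,0,t$. It is always at least $-t$. On $\{\|T\|\le\ell-1\}$ it is nonnegative, and it equals $t$ if also $T_1=T_2$. Hence $\phi(t)+\phi(-t)-2\phi(0)\ge t/4$. With $t=\phi(0)/8$, we obtain
$$\phi(t)\phi(-t)\ge\phi(0)^2+\phi(0)t/4-t^2=\tfrac{65}{64}\,\phi(0)^2.\tag{12}$$

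Define $\phi_{G'}$ in the same way from a Gaussian pair $G'$. The set $\{(x,t,y):|x|\le\ell,\ y_1\le x<y_2-t\}$ is convex, and $G'$ is an affine image of a standard Gaussian vector. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\phi_{G'}(t)\phi_{G'}(-t)\le\phi_{G'}(0)^2$. Since $|\phi-\phi_{G'}|\le2\ell\,\Delta(T,G')$ and $\phi(\pm t)\le9\phi(0)/8$, inequality (12) forces $\Delta(T,G')\ge c\phi(0)\ge ck^{-1/4}$. ∎

**Proof of Proposition 1.** We may assume that $k$ is large and $d\le k^{1/8}$. Lemma 1 with $x=\log(dk)$ gives $\|\widetilde T-H\|\le Ck^{-1/2}\log k$ with probability at least $1-C/k$. Apply Lemma 2 to $H$, and then (F1). ∎

**Proof of Theorem 2.** Lemma 1, with $x$ a large multiple of $L$, gives $\|T-H\|=O_{\mathbb P}(L^{3/4}k^{-1/4})$ and $\|\widetilde T-H\|=O_{\mathbb P}(L/\sqrt k)$. This proves (i).

For (ii), take one block with $K=K_0$ and $M=\lfloor L/(2K)\rfloor$, and repeat coordinates to reach dimension $d$. By Lemma 4 with $\mu=0$, with probability tending to one, the values of $T$ at some two replicates differ by at least $\delta$. Their values of $\widetilde T$ are equal, so $\|T-\widetilde T\|\ge\delta/2$. ∎

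**Proof of Corollary 1.** Write $X^{(j)}=U_j(\mathring X^{(j)})$, where $\mathring X^{(j)}=1/\{1-F_j(X^{(j)})\}$ is standard Pareto, and let $\mathring T$ be computed from these variables. Iterating the definition of $\beta$ gives
$$\left|\gamma_j^{-1}\log\{U_j(tx)/U_j(t)\}-\log x\right|\le\beta(1+\log x)\qquad\text{for }t\ge n/(2k),\ x\ge1.\tag{13}$$
With probability at least $1-Cde^{-ck}$, all the $\tau_j$ exceed $-\log2$ and all the Hill estimators of the Pareto variables are at most 2. Then $\|T-\mathring T\|\le3\beta\sqrt k$. We may assume $L^5\le k$, and the result follows from Theorem 1(i) and (F1). ∎

**Proof of Theorem 3(i).** Suppose first that the marginals are Pareto. By (9) and Lemma 1, $\max_jv_j=O_{\mathbb P}(\sqrt{L/k})$. The Gaussian maximal inequality gives
$$\|\widehat G-G^*\|=O_{\mathbb P}(L^{3/4}k^{-1/4})=o_{\mathbb P}(L^{-1/2}).$$
For general marginals, (13) shows that, with probability tending to one, each of the $k$ nonzero coefficients of the $\xi_i$ in $\sqrt k\,\widehat G_j$ changes by at most $C\beta\log(dk)$. The resulting change in $\widehat G$ has norm $O_{\mathbb P}(\beta\sqrt L\log(dk))=o_{\mathbb P}(L^{-1/2})$.

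By Lemma 5 and (F1), the conditional distribution function of $\|\widehat G\|$ is uniformly within $o_{\mathbb P}(1)$ of that of $\|G\|$, which is continuous. For every small fixed $\eta>0$, the critical value thus lies between the $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles of $\|G\|$ with probability tending to one. Corollary 1 completes the proof. ∎

**Proof of Theorem 3(ii).** Put
$$K=\min\{L/(3k^{1/5}),\log k\},\qquad M=\lfloor(k/K)^{1/5}\rfloor,\qquad m=\lfloor e^{\kappa M}\rfloor,$$
where $\kappa\in(0,1)$ is a small absolute constant. Then $K,M\to\infty$, $M^5=o(k)$ and $K^3M=o(k)$. With $\delta$ as in Lemma 4,
$$\delta\sqrt M\sim c_2K^{1/4}\to\infty,\qquad\delta=o(\sqrt M).$$
Take $m$ independent $(M,K)$-blocks, with coordinates indexed by $(a,\sigma,b)$. There are at most $e^{3KM}\le d$ coordinates, and we repeat them cyclically to reach dimension $d$. For small $\kappa$, the conclusions of Lemma 3, and of Lemma 4 with $\mu=0$, hold in all blocks with probability tending to one. Unless stated otherwise, probabilities below refer jointly to the data and the multipliers.

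*Step 1: the statistics.* The vectors $\widetilde T$, $G$ and $G^*$ do not depend on $b$. They are determined by the $m2^M\le e^{2M}$ coordinates with $b=1$. Since $M^5=o(k)$, Theorem 1(i), Theorem 2(i) and (F1), applied to these coordinates, give $\Delta(\widetilde T,G)\to0$.

The blocks of $G$ are independent, and $\max_\sigma G_{a\sigma}$ is a 1-Lipschitz function of a standard Gaussian vector. By the Gaussian isoperimetric inequality, it has the law of a nondecreasing 1-Lipschitz function of one standard Gaussian variable. The maximum of $m$ independent standard Gaussian variables is within $O_{\mathbb P}((\log m)^{-1/2})$ of a constant. Hence $\max_jG_j=y_k+o_{\mathbb P}(\delta)$ for some non-random $y_k$. Symmetry, Theorem 1(i) and Lemma 5 show that
$$\|G\|,\qquad\max_{a,\sigma}T_{a\sigma1}\qquad\text{and}\qquad\|G^*\|\qquad\text{are all }y_k+o_{\mathbb P}(\delta).\tag{14}$$
By Lemma 4, $\|T\|\ge y_k+\delta-o_{\mathbb P}(\delta)$. Therefore $\Delta(T,G)\to1$.

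*Step 2: the bootstrap remainder.* Combine (9) with Lemma 1 for $x=4KM$ and a Gaussian union bound. With probability tending to one, for all $j$,
$$|\widehat G_j-G_j^*|\le3\sqrt{KMv_j}\le\delta\left\{C\big(|Z_j|/\sqrt M\big)^{1/2}+o(1)\right\}.\tag{15}$$
By Lemma 3, the right-hand side is at most $C\delta=o(\sqrt M)$. If $j=(a,\sigma,b)$ attains $\|\widehat G\|$ and $s$ is the sign of $\widehat G_j$, it follows that
$$sG^*_{a\sigma}\ge\max_{\sigma'}sG^*_{a\sigma'}-o(\sqrt M).\tag{16}$$

*Step 3: the bootstrap selects a small value of $|Z|$.* Consider one block. As in (4), $G^*_\sigma=G^{[0]}+\sum_{l=1}^M\sigma_lG^{[l]}$. Given the $(I_i,\chi_i,V_i)$, the variables $G^{[l]}$, $l\ge1$, are independent, centred and Gaussian, with variances $k^{-1}\sum_i\mathbb 1\{I_i=l\}g(V_i)^2$. For small $\kappa$, the following hold in all blocks with probability tending to one:

- these variances are at least $1/(7M)$, by Bernstein's inequality and $M^2=o(k)$;
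- $\sum_{l\ge1}(Z^{[l]})^2\le1$, by (F5) for the Euclidean norm, with $v=1/(6M)$, $\theta=k^{-1/2}$ and $\mathbb EF\le6^{-1/2}$;
- $|Z^{[0]}|\le C\sqrt{\kappa M}$, by Lemma 1 with $x=2\kappa M$.

For $\lambda=\pm2\sqrt\kappa$, let
$$\Theta(\lambda)=\sum_{l=1}^M\left(|G^{[l]}+\lambda Z^{[l]}|-|G^{[l]}|\right).$$
Conditionally, $y\mapsto\mathbb E|G^{[l]}+y|$ is even and has second derivative at most $\sqrt{14M/\pi}$. The conditional mean of $\Theta(\lambda)$ is thus at most $2\lambda^2\sqrt M$. Its $l$th term is bounded by $|\lambda Z^{[l]}|$, so Hoeffding's inequality gives $\Theta(\lambda)\le3\lambda^2\sqrt M$ with conditional probability at least $1-e^{-2\kappa M}$. With probability tending to one, this holds in all blocks and for both values of $\lambda$.

For every $\sigma$,
$$sG^*_\sigma+\lambda Z_\sigma\le\max_{\sigma'}sG^*_{\sigma'}+\lambda Z^{[0]}+\Theta(s\lambda).$$
Using both signs of $\lambda$, we see that (16) implies $|Z_{a\sigma}|\le(C\sqrt\kappa+o(1))\sqrt M$. For small $\kappa$, (15) now gives $\|\widehat G\|\le\|G^*\|+\delta/2$ with probability tending to one.

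By (14) and Markov's inequality, the bootstrap critical value is at most $y_k+2\delta/3$ with probability tending to one. Since $\|T\|\ge y_k+\delta-o_{\mathbb P}(\delta)$, the bootstrap test rejects with probability tending to one.

*Step 4: the homogeneity test.* Each block has weight at most $2/m$ in $\overline\gamma$, so $\sqrt k(\overline\gamma-1)$ is centred with variance at most $2/m$. Also $\max_j\widehat\gamma_j=O_{\mathbb P}(1)$. Replacing 1 by $\overline\gamma$ changes $T_j$ by $\sqrt k\,\widehat\gamma_j(1/\overline\gamma-1)$, which is $O_{\mathbb P}(m^{-1/2})$ uniformly in $j$. It changes $\widehat G_j$ by a conditionally centred Gaussian variable whose standard deviation is at most the absolute value of the same quantity. Both maxima therefore change by $O_{\mathbb P}(\sqrt{KM/m})=o_{\mathbb P}(\delta)$, and the conclusion of Step 3 is unaffected. ∎
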